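# Monocular 3D Pose Recovery from Noisy Heatmaps: Computational Limits for Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to recover a 3D pose is to reduce each of $p$ landmark heatmaps to a point, and then to fit the points by $k$ of $D$ basis poses. We ask how much an efficient algorithm can gain by reasoning about all heatmaps jointly. We assume a Gaussian dictionary and heatmaps with $N$ independent pixels, in which the true pixel has a known likelihood ratio $1+f$ against the background. The answer is governed by the clipped information

$$\mathcal I(T)=\mathbb E\min\big(f^2/T,\ |f|\big).$$

Up to logarithms, exhaustive search reaches pixel-order accuracy with $k/\mathcal I(1)$ landmarks, and a multi-stage soft-argmax algorithm does so with $k/\mathcal I(N)$. We prove that the second number is nearly necessary for efficient statistical query algorithms, for every detector, when $D\ge k^3$.

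Our main theorem covers all polynomial-time algorithms. It assumes that continuous LWE is hard and that $f\ge-k^{-\epsilon}$, which holds under heavy occlusion. For $N\ge k$ and polynomially related sizes, it shows that

$$p\ >\ k^{-\epsilon}\max\Big(k/\sqrt{\mathcal I(N)},\ 1/\mathcal I(N)\Big)$$

is necessary, even for a correlated estimate. For Gaussian noise, heavy occlusion and nearly linear $p$, this gives a sharp threshold. Efficient recovery begins at the peak height $\sqrt{2\log N}$, where the maximum of a single heatmap becomes correct, while exhaustive search succeeds at any fixed fraction of that height.

## 1. Introduction

Methods for monocular 3D pose recovery differ in how early they commit to 2D locations. A two-stage pipeline extracts one point from each heatmap and lifts the points with a dictionary of basis poses [15, 16]. Other methods feed the 3D model back into the heatmaps [14, 17], or train a network to output the 3D pose [10]. There is a good statistical reason to postpone the commitment. A pose has few degrees of freedom, so many ambiguous heatmaps may determine it together although none of them determines its own landmark.

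Wangni, Lin, Liu, Daniilidis and Shi [15] ask how dictionary size, observation noise and computation limit the recovery error, with the aim of an optimal trade-off between speed and accuracy. Their main experiment works on heatmaps. Their analysis, however, starts after the 2D points have been extracted, and it concerns one optimizer. To identify the optimal trade-off, one has to start from the heatmaps and bound every efficient method. In particular, one has to decide whether the statistical advantage of joint inference can be realized in polynomial time.

We study this question for a Gaussian dictionary and independent pixel noise. Write $r=p/k$ for the number of landmarks per active basis. When all sizes are polynomial in $k$ and $N\ge k$, our results are as follows.

| Method | Condition | Outcome |
|---|---|---|
| Multi-stage soft-argmax (Theorem 4) | $r\,\mathcal I(N)\gtrsim\log^2k$ | pixel-order error |
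| Exhaustive search (Theorem 5) | $r\,\mathcal I(1)\gtrsim\log k$ | pixel-order error |
| Any polynomial-size circuit, if continuous LWE is hard and $f\ge-k^{-\epsilon}$ (Theorem 7) | $r\,\mathcal I(N/\min(r,k))\le k^{-\epsilon}$ | no correlation |
| Statistical queries, if $D\ge k^3$ (Theorem 10) | $r\,\mathcal I(N)\le k^{-\epsilon}$ | no correlation |

The ratio $\mathcal I(1)/\mathcal I(N)$ can be as large as $N$. Joint inference can therefore need polynomially fewer landmarks than soft-argmax. Under the stated conditions, efficient algorithms cannot achieve this full saving.

The closest lower bounds we know concern regression with a small fraction of exact labels. Diakonikolas et al. [5] and Compton and Schramm [4] prove statistical query bounds for such problems. Continuous LWE was introduced by Bruna et al. [3] and related to LWE by Gupte et al. [9]. It yields hardness for periodic neurons [12] and for halfspaces with specially designed label noise [6]. In those reductions the periodic structure remains in the hard instance. Here the noise is prescribed and white, and a heatmap has at most one true peak, so the periodic structure has to be erased. We do this by randomizing the lattice, and by cancelling its remaining trace with $o(k)$ exactly known landmarks.

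Several ingredients are borrowed. Rejection sampling of continuous LWE, and embedding it in a higher dimension, come from [3]. Our heatmap sampler is in the spirit of rejection kernels [2], and splitting off a small exceptional part of a distribution also appears in [4]. Our algorithm combines integral regression [13], the linear estimator of [11] and hard thresholding [1], arranged like the EM scheme of [17].

## 2. Monocular 3D Pose Recovery from Heatmaps

We use the model with one rotation per basis [15, 16]. The bases $B_1,\dots,B_D\in\mathbb R^{3\times p}$ are known and have independent $\mathcal N(0,1)$ entries. The 3D pose and its image are

$$S=\sum_{i=1}^Dc_iR_iB_i,\qquad Y=\Pi S=\sum_{i=1}^DM_iB_i,\qquad M_i=c_i\Pi R_i .$$

Here $\Pi$ keeps the first two rows, $R_i\in SO(3)$, $c_i\ge0$ and $\|c\|_2\le1$. At most $k$ coefficients are nonzero. Let $M=[M_1,\dots,M_D]$, and let $b_j\in\mathbb R^{3D}$ stack the $j$-th columns of the bases. Landmark $j$ appears at $y_j=Mb_j\sim\mathcal N(0,\|c\|_2^2I_2)$. The error of an estimate is

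$$\mathcal L(\hat S)=\|\hat S-S\|_F/\sqrt p .$$

The image frame $\Omega=[-10,10)^2$ is divided into $N$ square pixels of side $h=20/\sqrt N$. Pixel $u$ has center $x_u$, and $u(y)$ is the pixel containing $y$.

A *detector* is a known pair of distinct distributions $\nu_1\ll\nu_0$ on $\mathbb R$. We write $d\nu_1/d\nu_0=1+f$, and we write $\mathbb E_0,\mathbb E_1$ for the two expectations. Given the landmarks, the heatmaps $H_1,\dots,H_p\in\mathbb R^N$ have independent entries,

$$H_j(u)\sim\nu_1\ \text{ if }u=u(y_j),\qquad H_j(u)\sim\nu_0\ \text{ otherwise.}$$

Occlusion is included. If each landmark is visible independently with probability $v$, we replace $\nu_1$ by $(1-v)\nu_0+v\nu_1$. This multiplies $f$ by $v$, so that $f\ge-v$.

All heatmap densities below are relative to pure noise $\nu_0^{\otimes N}$, whose expectation we also write as $\mathbb E_0$. For a function $g$ on $\mathbb R$, put $g[u]=g(H(u))$, with $g[u(y)]=0$ if $y\notin\Omega$. A landmark at $y$ then has heatmap density

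$$P_y=1+f[u(y)] .$$

In statements about computation, we assume that $\nu_0$ can be sampled and $f$ evaluated in polynomial time. We treat real arithmetic and Gaussian sampling as exact. The letter $C$ denotes large absolute constants.

## 3. Clipped Likelihood Ratio Score

The centroid of a heatmap weighted by likelihood ratios is unstable, because these ratios can have heavy tails. We therefore clip them.

**Definition 1.** For $T>0$, the clipped information and the clipped score are

$$\mathcal I(T)=\mathbb E_0\min(f^2/T,|f|),\qquad g_T=\min(f,T)+\tau_T,\qquad\text{where }\tau_T=\mathbb E_0(f-T)_+ .$$

**Proposition 2.** Let $0<T'\le T$. Then $\mathbb E_0g_T=0$, $\ \mathcal I(T)\le2$, $\ \tau_T\le\min(1,\mathcal I(T))$, and

$$\mathcal I(T)\le\mathcal I(T')\le(T/T')\,\mathcal I(T).\tag{1}$$

If $T\ge1$, then also

$$\mathbb E_1g_T=T\mathcal I(T),\qquad\mathbb E_0g_{T'}^2\le T\mathcal I(T),\qquad\mathbb E_1g_T^2\le6T^2\mathcal I(T).\tag{2}$$

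**Proof.** Since $f\ge-1$ and $\mathbb E_0f=0$, we have $\mathbb E_0f_+=\mathbb E_0f_-\le1$. The claims up to (1) follow by pointwise comparison.

Let $T\ge1$ and $\bar f=\min(f,T)$. Then

$$\min(f,T')^2\le\bar f^2\le f\bar f=\min(f^2,T|f|).$$

Since $\mathbb E_1g_T=\mathbb E_0f\bar f$, this gives the first two parts of (2). Finally, $\mathbb E_1\bar f^2=\mathbb E_0\bar f^2+\mathbb E_0f\bar f^2\le2T^2\mathcal I(T)$, and $g_T^2\le2\bar f^2+2\tau_T^2$. ∎

## 4. Multi-Stage Optimization

Let $\delta_l=2^{1-l}$, and let $L\le\log_2N$ be the first $l\ge0$ with $\delta_l<100h$. Split the landmarks into $L$ batches of size $\lfloor p/L\rfloor$, and set $\hat M^0=0$. Stage $l=0,\dots,L-1$ uses its own batch and has two steps.

*Localization.* Predict $\hat y_j=\hat M^lb_j$, and reduce heatmap $j$ to the displacement

$$d_j=\frac1{N\mathcal I(N)}\sum_{u:\ |x_u-\hat y_j|\le20\delta_l}(x_u-\hat y_j)\,g_N(H_j(u)).\tag{3}$$

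*Sparse fitting.* Estimate each entry of $\mathbb E\,d_jb_j^\top$ by a median of means over the batch. Add the result to $\hat M^l$, and keep the $k$ blocks of largest Frobenius norm. This gives $\hat M^{l+1}$.

At $l=0$ the window covers the frame and (3) does not use the dictionary. The first stage is thus an ordinary two-stage pipeline with a soft-argmax.

To lift an estimate $\hat M$ to 3D, replace each block by its nearest matrix of the form $\hat c_i\Pi\hat R_i$. This amounts to averaging its two singular values. Then set $\hat S=\sum_i\hat c_i\hat R_iB_i$.

**Lemma 3.** Let $0<\eta<1/2$ and $p\ge Ck\log(D/\eta)$. With probability at least $1-\eta$, every $\hat M$ with at most $k$ nonzero blocks satisfies $\mathcal L(\hat S)\le6\|\hat M-M\|_F$.

**Proof.** Rounding a block at most doubles its distance to $M_i$. For rotations $R,R'$ and $a,a'\ge0$,

$$\|aR-a'R'\|_F^2=3(a-a')^2+aa'\|R-R'\|_F^2,$$

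$$\|a\Pi R-a'\Pi R'\|_F^2=2(a-a')^2+aa'\|\Pi(R-R')\|_F^2 .$$

The singular values of $R-R'$ have the form $(\sigma,\sigma,0)$, so deleting one row removes at most half of its squared norm. Hence restoring the third row costs a factor of at most $\sqrt2$.

By the Gaussian operator norm bound and a union bound, every stack of at most $2k$ bases has norm at most $2\sqrt p$, with probability at least $1-\eta$. The total factor is $4\sqrt2<6$. ∎

## 5. Theoretical Analysis

### 5.1 Recovery guarantees

**Theorem 4.** Fix any detector, any pose as in Section 2, and $0<\eta<1/2$. Suppose that

$$p\ge Ck\,\log(2N)\,\log(DN/\eta)\,/\,\mathcal I(N).$$

With probability at least $1-\eta$, the lifted iterates satisfy $\mathcal L(\hat S^l)\le12\cdot2^{-l}$ for all $l\le L$. In particular, the final error is at most $600h$.

**Proof.** We prove by induction that $\|\hat M^l-M\|_F\le\delta_l$. This holds for $l=0$ because $\|M\|_F\le\sqrt2$. Condition on the earlier batches, and put $W=M-\hat M^l$ and $\delta=\delta_l\ge100h$.

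Let $\mathcal E$ be the event that $y_j\in\Omega$ and that its pixel lies in the window. Outside $\mathcal E$ we have $|y_j|\ge10$ or $|Wb_j|>19\delta$, so $\Pr(\mathcal E^c)\le2e^{-50}$. By (2),

$$\mathbb E[d_j\mid b_j]-Wb_j=(x_{u(y_j)}-y_j)\mathbb 1_{\mathcal E}-Wb_j\mathbb 1_{\mathcal E^c}.$$

Since $\mathbb E|Wb_j|^4\le3\delta^4$, the right side has $L^2$ norm at most $\delta/50$. The coordinates of $b_j$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|\mathbb E\,d_jb_j^\top-W\|_F\le\delta/50 .$$

Given $b_j$, the terms of (3) are independent, and all but at most one are centered. Therefore (2) gives

$$\mathbb E[|d_j|^2\mid b_j]\le\frac{400\delta^2\cdot7N^2\mathcal I(N)}{N^2\mathcal I(N)^2}=\frac{2800\,\delta^2}{\mathcal I(N)} .$$

The same bound holds for the variance of each entry of $d_jb_j^\top$. We take the median of $\lceil8\log(12DL/\eta)\rceil$ group means. By the inequalities of Chebyshev and Hoeffding, all $6D$ entries are estimated within $\delta/(5\sqrt{12k})$, except with probability $\eta/(2L)$.

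Let $X$ be the matrix before thresholding, restricted to the at most $2k$ blocks on which $M$ or $\hat M^{l+1}$ is nonzero. Since $\hat M^{l+1}$ is a best $k$-block approximation of $X$,

$$\|\hat M^{l+1}-M\|_F\le2\|X-M\|_F\le2(\delta/50+\delta/5)\le\delta/2 .$$

A union bound over the stages and Lemma 3 finish the proof. ∎

Without a limit on computation, $\mathcal I(N)$ can be replaced by $\mathcal I(1)$.

**Theorem 5.** Fix a detector, a pose and $\eta$ as in Theorem 4. Let $\hat M$ maximize $\sum_jg_1(H_j(u(M'b_j)))$ over all $M'$ with at most $k$ nonzero blocks, where points outside $\Omega$ contribute zero. If $p\ge Ck\log(DNp/\eta)/\mathcal I(1)$, then $\mathcal L(\hat S)\le12h$ with probability at least $1-\eta$.

**Proof.** Condition on the dictionary. Let $m(M')$ count the $j$ for which $M'b_j$ and $y_j$ lie in the same pixel of $\Omega$. The objective has mean $\mathcal I(1)m(M')$. Its terms are independent, bounded by $2$, and have second moments at most $6\mathcal I(1)$.

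The objective depends only on the pixels selected by $M'$. Counting the cells of a hyperplane arrangement gives at most $D^k(p(\sqrt N+1)+1)^{6k}$ selections. By Bernstein's inequality, all of them have objective within $p\mathcal I(1)/10$ of its mean, except with probability $\eta/4$. Also $m(M)\ge0.95p$, except with probability $\eta/4$. Hence $m(\hat M)\ge0.75p$.

Each row $x$ of $\hat M-M$ thus satisfies $|\langle x,b_j\rangle|\le h$ for at least $0.75p$ indices. Such slabs, with $x$ supported on $2k$ blocks, cut out at most $D^{2k}(2p+1)^{6k}$ subsets of any $p$ points. The Vapnik–Chervonenkis inequality gives, except with probability $\eta/4$,

$$0.6\le\Pr_b(|\langle x,b\rangle|\le h)\le\sqrt{2/\pi}\,h/|x| .$$

So $\|\hat M-M\|_F\le2h$, and Lemma 3 applies. ∎

### 5.2 A lower bound for all efficient algorithms

From now on $k\to\infty$, and $k\le N,D,p\le k^{O(1)}$. The detector may depend on $k$. Recall that $r=p/k$.

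**Assumption 6 (continuous LWE).** Let $s$ be uniform on the unit sphere of $\mathbb R^n$, and fix any $t>0$. Consider polynomially many independent samples $(a,z)$ with

$$a\sim\mathcal N(0,I_n),\qquad z=\sqrt n\,\langle a,s\rangle+e\bmod1,\qquad e\sim\mathcal N(0,n^{-2t}).$$

Polynomial-size circuits have advantage $o(1)$ in distinguishing them from samples in which $z$ is uniform and independent of $a$.

In the normalization of [3], this is the decision problem with $\gamma=\sqrt{2\pi n}$ and inverse-polynomial noise $\beta$. For $\gamma\ge2\sqrt n$ and polynomially bounded $\gamma/\beta$, that paper gives a polynomial-time quantum reduction from approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

Our hard poses are simple. Draw $w$ uniformly from the unit sphere of $\mathbb R^k$. For $i\le k$ put $c_i=|w_i|$ and $R_i=\mathrm{diag}(\operatorname{sign}w_i,\operatorname{sign}w_i,1)$, and let the other coefficients vanish. Then $M_i=w_i\Pi$ and

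$$y_j=A_jw,$$

where the $A_j\in\mathbb R^{2\times k}$ are independent standard Gaussian matrices read from the dictionary. These are also the images of a model with signed coefficients, known support and one known camera.

**Theorem 7.** Suppose Assumption 6 holds, and fix $0<\epsilon\le1$. Suppose that

$$f\ge-k^{-\epsilon}\qquad\text{and}\qquad r\,\mathcal I\Big(\frac N{\min(r,k)}\Big)\le k^{-\epsilon}.\tag{4}$$

Let a polynomial-size circuit receive the dictionary and all heatmaps of the random pose above, and output $\hat Y\in\mathbb R^{2\times p}$. Then for every fixed $\kappa>0$,

$$\Pr\big(\langle\hat Y,Y\rangle>\kappa\sqrt p\,\|\hat Y\|_F\big)\to0 .\tag{5}$$

Consequently, every 3D estimate computed by such a circuit has $\mathcal L(\hat S)\ge\sqrt2-o(1)$ with probability $1-o(1)$.

By (1), the second condition in (4) holds whenever $p\le k^{-\epsilon}\max\big(k/\sqrt{\mathcal I(N)},\,1/\mathcal I(N)\big)$.

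Continuous LWE will tell us each landmark modulo a planar lattice. The next two lemmas turn this partial knowledge into heatmaps with the correct law. We use the parameters

$$n=\lfloor k^{\epsilon/8}\rfloor,\qquad T=\frac N{\min(r,k)},\qquad T'=\frac T{n^4},\qquad\psi=g_{T'},\qquad\omega=\frac2{nr}.$$

Since $T\ge1$ and $\mathcal I(T)\le n^{-8}/r$, Proposition 2 gives

$$\tau_{T'}\le\frac1{n^4r},\qquad\mathbb E_0\psi^2\le\frac T{n^8r},\qquad-k^{-\epsilon}\le\psi\le T'+\tau_{T'} .\tag{6}$$

Identify $\mathbb R^2$ with $\mathbb C$. Draw $\zeta$ uniformly from the annulus $1\le|\zeta|\le1+1/n$, and define the random square lattice

$$\Lambda_\zeta=\frac{\zeta}{2\sqrt n}\,\mathbb Z[\mathrm i].$$

**Lemma 8.** For $y\in\mathbb R^2$, let $\mu_y(u)$ be the expected number of points of $y+(\Lambda_\zeta\setminus\{0\})$ in pixel $u$. Then $\mu_y(u)\le Cn^2/N$.

**Proof.** The density of $\zeta$ is at most $n/(2\pi)$. So for a nonzero Gaussian integer $m$, the point $\zeta m/(2\sqrt n)$ has density at most $2n^2/(\pi|m|^2)$.

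At a point $x$, this density vanishes unless $\varrho/2\le|m|\le\varrho$, where $\varrho=2\sqrt n|x|$. There are no such $m$ if $\varrho<1$, and at most $9\varrho^2$ otherwise. The densities therefore sum to at most $23n^2$. We integrate over a region of area $h^2=400/N$. ∎

Given a coset $\mathcal C$ of $\Lambda_\zeta$, consider the heatmap density

$$1+\frac1{1-\omega}\sum_{x\in\mathcal C\cap\Omega}\psi[u(x)] .\tag{7}$$

The sum has at most $Cn$ terms. For large $k$, (6) shows that (7) is nonnegative and polynomially bounded, and it has mean one. So it can be sampled in polynomial time, by rejection from pure noise. This is where the first condition in (4) is needed.

Take $\mathcal C=y+\Lambda_\zeta$ and average over $\zeta$. The resulting density is

$$F_y=1+\frac{\psi[u(y)]+G_y}{1-\omega},\qquad G_y=\sum_u\mu_y(u)\,\psi[u].$$

It differs from $P_y$ mainly through the clipping and through the trace $G_y$ of the false lattice points. A mixture component of weight $\omega$ is enough to correct the difference.

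**Lemma 9.** For every $y$ there is a heatmap density $K_y$ such that the squared Hellinger distance between $P_y$ and $(1-\omega)F_y+\omega K_y$ is $o(1/p)$, uniformly in $y$.

**Proof.** Let $F_y^0=1+\psi[u(y)]/(1-\omega)$. Since $f-\psi=(f-T')_+-\tau_{T'}$, we have

$$P_y-(1-\omega)F_y^0=\omega+(f-\psi)[u(y)]\ge\omega/2 .\tag{8}$$

Under pure noise, $G_y$ is a sum of independent centered terms. By Lemma 8 and (6),

$$\mathbb E_0G_y^2\le N\Big(\frac{Cn^2}N\Big)^2\frac T{n^8r}=\frac{C^2}{n^4\,r\min(r,k)} .\tag{9}$$

*Case $r>k$.* Let $\omega K_y$ be the left side of (8), so that $P_y=(1-\omega)F_y^0+\omega K_y$. Since $F_y^0\ge1/2$, the chi-squared divergence of $F_y$ from $F_y^0$ is at most $8\,\mathbb E_0G_y^2$. By (9) this is $O(n^{-4}/p)$. The claim follows because squared Hellinger distance is jointly convex and is bounded by the chi-squared divergence.

*Case $r\le k$.* Now $T'=N/(n^4r)$, so each term of $G_y$ is at most $2C/(n^2r)$. The variance in (9) is at most $C^2/(n^4r^2)$. The one-sided Bernstein inequality at the level $\omega/2=1/(nr)$ gives

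$$\Pr\nolimits_0(G_y>\omega/2)\le e^{-\Omega(n)} .$$

Put $\Delta=P_y-(1-\omega)F_y$. It has mean $\omega$, and $\Delta\ge\omega/2-G_y$ by (8). By Cauchy–Schwarz, its negative part has mean $e^{-\Omega(n)}$. Take $K_y=\Delta_+/\mathbb E_0\Delta_+$. Then

$$\mathbb E_0|\Delta-\omega K_y|\le2\,\mathbb E_0\Delta_-=e^{-\Omega(n)}=o(1/p).$$

This $L^1$ distance bounds the squared Hellinger distance. ∎

**Proof of Theorem 7.** Suppose the probability in (5) stays above a positive constant for infinitely many $k$. We build a distinguisher for Assumption 6 in dimension $n$, with $t$ a large constant. Anything polynomial in $k$ is polynomial in $n$.

*Step 1: exactly known landmarks.* Put each index in a set $J$ independently with probability $\omega$. Draw standard Gaussian $A_j$ for $j\in J$, and let $V\subseteq\mathbb R^k$ be the span of their rows. Let $w_V$ be the projection onto $V$ of an independent uniform unit vector. For $j\in J$, draw $H_j$ from $K_{A_jw_V}$.

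We have $\mathbb E\dim V\le2\omega p=4k/n$, and hence $\mathbb E|w_V|^2\le4/n$. So with probability $1-o(1)$,

$$\dim V\le k/2\qquad\text{and}\qquad|w_V|\le n^{-1/4}.$$

Otherwise the distinguisher rejects. This step does not depend on the challenge. By averaging, its outcome can eventually be hard-wired into the circuit, so $K_y$ need not be efficiently samplable.

*Step 2: embedding the secret.* Draw a uniformly random orthonormal family of $n+1$ vectors in $V^\perp$, written as $q_0$ and the columns of $Q\in\mathbb R^{k\times n}$. Define

$$w_0=w_V+\sqrt{3/4-|w_V|^2}\,q_0,\qquad w=w_0+\tfrac12Qs .$$

The distinguisher knows $w_0$ but not $w$. For every unit vector $s$, the vector $w-w_V$ is uniform on the sphere of radius $(1-|w_V|^2)^{1/2}$ in $V^\perp$. Up to the rejection event, $w$ is therefore a uniform unit vector, independent of $J$ and of $(A_j)_{j\in J}$. Moreover $A_jw=A_jw_V$ for $j\in J$.

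*Step 3: the other landmarks.* For each $j\notin J$, draw a fresh $\zeta$. Accept each challenge sample $(a,z)$ with probability $\exp(-(|\zeta|^2-1)|a|^2/2)$, until two have been accepted. The acceptance rate is $|\zeta|^{-n}\ge1/e$, and an accepted $a$ has law $\mathcal N(0,|\zeta|^{-2}I_n)$. We stop all rejection samplers after polynomially many trials, which adds $o(1)$ to the failure probability.

Let the accepted samples be $(a_1,z_1)$ and $(a_2,z_2)$. Let the rows of $\tilde A_j\in\mathbb R^{2\times n}$ be the real and imaginary parts of $\zeta(a_1+\mathrm ia_2)$. This matrix is standard Gaussian and independent of $\zeta$. With a fresh standard Gaussian $\Gamma_j\in\mathbb R^{2\times k}$, put

$$A_j=\tilde A_jQ^\top+\Gamma_j(I-QQ^\top),\qquad\mathcal C_j=A_jw_0+\frac{\zeta(z_1+\mathrm iz_2)}{2\sqrt n}+\Lambda_\zeta .$$

The matrix $A_j$ is standard Gaussian, and it is independent of $\zeta$, of $s$ and of Steps 1 and 2. Draw $H_j$ from (7) with $\mathcal C=\mathcal C_j$.

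*Step 4: the test.* Fill in the rest of the dictionary with fresh Gaussians and run the estimator. From the columns $\hat y_j$ of its output, compute

$$\hat w=\frac{\sum_jA_j^\top\hat y_j}{\sqrt p\,\|\hat Y\|_F},$$

with $\hat w=0$ if $\hat Y=0$. Accept if the projection of $\hat w$ onto the span of $(q_0,Q)$ has norm at least $\kappa/2$. Since $p\ge k$, the stacked matrix of all $A_j$ has norm at most $3\sqrt p$ with probability $1-o(1)$. In that case $|\hat w|\le3$.

*Uniform labels.* Here $\mathcal C_j$ is a uniform coset of $\Lambda_\zeta$, whatever the value of $A_jw_0$. Given Step 1, the input of the estimator is therefore independent of $(q_0,Q)$. When $|\hat w|\le3$, the squared norm of the projection has conditional mean at most $18(n+1)/k$. The test accepts with probability $o(1)$.

*Continuous LWE labels.* We have $y_j=A_jw=A_jw_0+\frac12\tilde A_js$. Hence

$$\mathcal C_j=y_j+e_j'+\Lambda_\zeta ,$$

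where, with probability $1-o(1)$, all the errors satisfy $|e_j'|\le n^{1-t}$.

Removing $e_j'$ changes (7) only if a point of $y_j+\Lambda_\zeta$ lies within $n^{1-t}$ of a pixel boundary. The set of such locations has area $O(\sqrt N\,n^{1-t})$. Since $y_j$ is standard Gaussian and independent of $\zeta$, the points of $y_j+\Lambda_\zeta$ have intensity $O(n)$. Over all $j$, a change therefore has probability $O(p\sqrt N\,n^{2-t})$, which is $o(1)$ for large $t$. So we may take every $e_j'$ to be zero.

Then, given $J$, the dictionary and $w$, the heatmaps are independent. They have densities $K_{y_j}$ for $j\in J$ and $F_{y_j}$ for $j\notin J$. The set $J$ is independent of the dictionary and of $w$, so averaging over it gives the product of the densities $(1-\omega)F_{y_j}+\omega K_{y_j}$.

By Lemma 9 and subadditivity of squared Hellinger distance, the joint law of $w$, the dictionary and the heatmaps is within $o(1)$ of the true model in total variation. Thus, with probability bounded below,

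$$\langle\hat w,w\rangle=\frac{\langle\hat Y,Y\rangle}{\sqrt p\,\|\hat Y\|_F}>\kappa .$$

The vector $w-w_V$ lies in the span of $(q_0,Q)$ and has norm at most one. So the projection of $\hat w$ has norm at least $\kappa-3n^{-1/4}$, and the test accepts. This contradicts Assumption 6 and proves (5).

Finally, apply (5) to $\hat Y=\Pi\hat S$. Outside the event in (5),

$$\|\hat S-S\|_F^2\ge\|\hat Y-Y\|_F^2\ge\|Y\|_F^2-\kappa^2p .$$

Since $\|Y\|_F^2/p\to2$ in probability and $\kappa$ is arbitrary, the last claim follows. ∎

### 5.3 A matching bound for statistical queries

For a restricted class of algorithms, we can drop both Assumption 6 and the condition on $f$, and match Theorem 4.

A statistical query algorithm accesses the law of one landmark $(b,H)$ through the oracle $\mathrm{VSTAT}(p)$ of [8]. Given a function $\phi$ with values in $[0,1]$ and mean $m$, the oracle may return any number within $\max(1/p,\sqrt{m(1-m)/p})$ of $m$. This is the accuracy of an average over $p$ landmarks.

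**Theorem 10.** Fix $0<\epsilon\le1$. Suppose that $D\ge k^3$ and $r\,\mathcal I(N)\le k^{-\epsilon}$, with no other condition on the detector. Let all $R_i=I$, and let $c$ equal $k^{-1/2}$ on a uniformly random set of $k$ bases. There is a valid $\mathrm{VSTAT}(p)$ oracle for which every algorithm making at most $\exp(k^{\epsilon/2})$ queries outputs $\hat M$ with $\langle\hat M,M\rangle\le o(1)\|\hat M\|_F$, with probability $1-o(1)$.

**Proof.** Write $\mathcal I=\mathcal I(N)$. The probabilities $\pi_u=\Pr(y\in u)$ do not depend on $c$. They satisfy $\pi_u\ge1/(CN)$ and $\Pr(y\notin\Omega)\ge1/C$. Under the reference law, $b$ is Gaussian and $H$ is independent of it, with density

$$1+\sum_u\pi_uf[u]\ \ge\ \frac1C\Big(1+\frac1N\sum_u(1+f[u])\Big).\tag{10}$$

Let $\bar\phi$ and $\phi_c$ be the means of a query under the reference law and under the pose $c$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\bar\phi\le1/2$. With $\beta_u(b)=\mathbb E_0[\phi(b,H)f[u]]$,

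$$\phi_c-\bar\phi=\mathbb E_b\sum_u\beta_u(b)\big(\mathbb 1_{y\in u}-\pi_u\big).\tag{11}$$

Split $f=g_N+(f-N)_+-\tau_N$, and split $\beta_u$ accordingly. We bound the three sums of squares over $u$.

- The first is at most $N\mathcal I\,\mathbb E_0\phi$, by (2) and Bessel's inequality.
- In the second, each coefficient lies in $[0,\mathcal I]$. So the sum of squares is at most $\mathcal I\,\mathbb E_0[\phi\sum_u(1+f[u])]$.
- The third is at most $N\tau_N^2\,\mathbb E_0\phi\le N\mathcal I\,\mathbb E_0\phi$.

Together with (10), these give

$$\mathbb E_b\sum_u\beta_u(b)^2\le CN\mathcal I\,\bar\phi .\tag{12}$$

In particular, $\bar\phi=0$ implies $\phi_c=0$, so we may assume $\bar\phi>0$.

For poses $c,c'$ with landmarks $y,y'$ computed from the same $b$, put

$$\Sigma(c,c')=\sum_u\operatorname{Cov}(\mathbb 1_{y\in u},\mathbb 1_{y'\in u})\le1 .$$

If $\langle c,c'\rangle\le1/2$, the joint density of $(y,y')$ differs from the product density by at most $C\langle c,c'\rangle$. The set $\bigcup_uu\times u$ has volume $Nh^4$, so in this case $\Sigma(c,c')\le C\langle c,c'\rangle/N$. Let $\ell=\lceil k^{\epsilon/2}\rceil$. Two independent supports share at least $\ell$ bases with probability at most $(k^2/D)^\ell\le k^{-\ell}$.

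Suppose that $\bar\phi$ is not a valid answer for $c$. Then

$$\bar\phi/2\le\phi_c(1-\phi_c)+|\phi_c-\bar\phi|\le2p\,(\phi_c-\bar\phi)^2 .$$

Let $\xi$ be the probability of the set of such $c$ for which $\phi_c-\bar\phi$ has a given sign, and suppose $\xi>0$. Average (11) over this set, and apply Cauchy–Schwarz and (12). This gives

$$\frac1{4p}\le CN\mathcal I\Big(\frac{C\ell}{kN}+\frac{k^{-\ell}}{\xi^2}\Big).$$

Since $p\mathcal I\le k^{1-\epsilon}$, the first term on the right is $o(1/p)$. As $N$ is polynomial in $k$, we get $\xi\le k^{-\ell/3}$ for large $k$.

Let the oracle answer $\bar\phi$ whenever this is valid. Fix the random bits of the algorithm, and follow the run in which every answer is $\bar\phi$. It is the actual run except with probability $2e^{\ell}k^{-\ell/3}=o(1)$, and its output does not depend on $c$. The largest eigenvalue of $\mathbb E\,cc^\top$ is $k/D$, so this output satisfies $\mathbb E\langle\hat M,M\rangle^2\le(2k/D)\|\hat M\|_F^2$. Markov's inequality finishes the proof. ∎

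### 5.4 Discussion

The factors listed in [15] play different roles in this model. The dictionary size costs a logarithm, and each stage halves the error bound until it reaches the order of the pixel size. The detector determines whether efficient recovery can start at all. The first stage already gives $\|\hat M^1-M\|_F\le1$, while $\|M\|_F=\sqrt2$ when $\|c\|_2=1$. So the plain two-stage pipeline attains constant correlation, and the lower bounds show that constant correlation is the hard part.

Theorem 7 falls short of Theorem 10 in two ways.

- It needs $f\ge-k^{-\epsilon}$. For strong peaks with every landmark visible, we prove only the statistical query bound.
- It can miss Theorem 4 by a factor of $\min(k,\mathcal I(N)^{-1/2})$, apart from $k^\epsilon$ and logarithms. It therefore determines the exponent of $N$ in the high-resolution limit $\log k/\log N\to0$, but not in general.

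All of the results assume a Gaussian dictionary, independent pixels and a peak that occupies one pixel. The lower bounds concern methods whose evidence is the heatmaps. Theorem 7 covers polynomial-size networks, provided that any training which depends on the dictionary takes polynomial time. We have not optimized constants, and we report no experiments.

## 6. Examples

Below, a method *succeeds* if, for each pose, $\mathcal L(\hat S)=O(h)$ with probability $1-o(1)$. Circuits *fail* if (5) holds. The background is $\nu_0=\mathcal N(0,1)$, and $0<\epsilon\le1$ is fixed.

### 6.1 Recovery from occluded landmarks

Let each landmark be visible with probability $v=k^{-\epsilon}$, and let a visible landmark raise its pixel by $\alpha=\sqrt{2\theta\log N}$. The maximum of a visible landmark's heatmap is correct with probability tending to one if $\theta>1$, and to zero if $\theta<1$. Define

$$\rho(\theta)=\begin{cases}1-2\theta,&0<\theta\le1/3,\\(1-\theta)^2/(4\theta),&1/3\le\theta\le1,\\0,&\theta\ge1.\end{cases}$$

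**Corollary 11.** Fix $\theta>0$, and write $\rho=\rho(\theta)$.

1. Exhaustive search succeeds if $r\ge k^{3\epsilon}$.
2. The algorithm of Section 4 succeeds if $r\ge k^{3\epsilon}N^{\rho}$.
3. Under Assumption 6, all polynomial-size circuits fail if $\theta<1$ and $r\le\frac12\max(N^{\rho/2},N^\rho/k)$.

In particular, let $p=\lceil k^{1+3\epsilon}\rceil$. Exhaustive search succeeds for every $\theta>0$. Efficient recovery is possible if $\theta\ge1$. Under Assumption 6, it is impossible if $\theta<1$ and $\epsilon<\rho(\theta)/6$.

**Proof.** The calculation resembles the one for sparse mixtures in [7]. Let $\lambda(x)=e^{\alpha x-\alpha^2/2}$, and let $\mathcal I_*$ be the clipped information without occlusion. Then $f=v(\lambda-1)$, so $v^2\mathcal I_*\le\mathcal I\le v\mathcal I_*$.

Under $\nu_0$ we have $\lambda\to0$ in probability. Hence $\mathcal I_*(1)\ge1-o(1)$, and Theorem 5 gives part 1.

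Let $a=\min(3\theta,1)$. On the event $\lambda\ge2N^a$, the integrand of $\mathcal I_*(N)$ is at least $\lambda N^{a-1}/2$. Under $\mathcal N(\alpha,1)$, this event has probability $N^{-(a-\theta)_+^2/(4\theta)-o(1)}$. Hence $\mathcal I_*(N)\ge N^{-\rho-o(1)}$, and Theorem 4 gives part 2.

For $\theta<1$, let $\sigma=\min(1,(1-\theta)/(2\theta))$. Separating $\lambda\le1$ from $\lambda>1$ gives

$$\mathcal I_*(N)\le N^{-1}+N^{-\sigma}\mathbb E_0\lambda^{1+\sigma}=N^{-1}+N^{\theta\sigma(1+\sigma)-\sigma}\le2N^{-\rho}.$$

In part 3 we have $r\min(r,k)\le N^\rho/2$. So (1) gives (4), and Theorem 7 applies. ∎

### 6.2 Recovery from faint peaks

The gap also occurs without occlusion.

**Corollary 12.** Let every landmark be visible, with $\nu_1=\mathcal N(\alpha,1)$ and $\alpha=k^{-\epsilon}$. Exhaustive search succeeds if $r\ge k^{3\epsilon}$. Under Assumption 6, all polynomial-size circuits fail if $r\le\sqrt N$.

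**Proof.** Since $f(x)\ge\alpha/2$ for $x\ge1$, we have $\mathcal I(1)\ge\alpha^2/C$, and Theorem 5 applies.

For the lower bound, condition both $\nu_0$ and $\nu_1$ on $|x|\le k^{\epsilon/2}/2$. This changes the joint law of all $pN$ pixels by $o(1)$ in total variation. For large $k$, the new detector has $f\ge-k^{-\epsilon/2}$ and $\mathbb E_0f^2\le2\alpha^2$. Thus

$$r\,\mathcal I\big(N/\min(r,k)\big)\le2r^2\alpha^2/N\le k^{-\epsilon/2},$$

and Theorem 7 applies with $\epsilon/2$ in place of $\epsilon$. ∎

## 7. Conclusion

For Gaussian dictionaries and independent pixel noise, we bounded what joint inference over heatmaps can add to a soft-argmax pipeline. With unlimited computation, it can save a polynomial factor in the number of landmarks. For large dictionaries, efficient statistical query algorithms save essentially nothing. Assuming continuous LWE is hard, a polynomial gap remains for every efficient algorithm in the heavily occluded and faint-peak settings of Section 6. It remains open to extend the reduction to strong peaks with constant visibility, and to close its remaining factor.
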